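\documentclass[11pt, reqno]{amsart}

\usepackage[letterpaper, hmarginratio=1:1]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\F{\mathcal{F}_N}
\newcommand\one{\mathbf{1}}
\newcommand\iu{\mathrm{i}}
\newcommand\eps{\varepsilon}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}

\title[Real eigenvalues given the complex eigenvalues]{GOE fluctuations of the real eigenvalues of a Gaussian matrix given its complex eigenvalues}
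\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We condition a real Ginibre matrix on all of its non-real eigenvalues and prove central limit theorems for the real ones. For Lipschitz linear statistics, and for counts in bulk intervals much longer than the mean spacing, the limiting variances are those of the Gaussian orthogonal ensemble.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main Results}
This note asks how much the complex (that is, non-real) eigenvalues of a real Gaussian matrix reveal about its real eigenvalues. Goel, Lopatto, and Xie \cite{GLX} showed that the number of complex eigenvalues in a bulk Lipschitz domain away from the real axis has variance of order $N^{1/2}$. The number of real eigenvalues in a fixed bulk interval has variance of the same order \cite{FS}. We show that the latter variance drops to $\pi^{-2}\log N$ once the complex eigenvalues are known, and that the remaining fluctuations agree with those of the Gaussian orthogonal ensemble (GOE) of \emph{symmetric} matrices.

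\begin{definition}
The \emph{real Ginibre matrix} $G_N$ is the $N\times N$ matrix with independent standard real Gaussian entries. We put $W_N=N^{-1/2}G_N$ and write $\F$ for the $\sigma$-algebra generated by the set of complex eigenvalues of $W_N$.
\end{definition}

Let $\Lambda$ be the set of real eigenvalues of $W_N$. It has about $\sqrt{2N/\pi}$ elements, spread uniformly over $[-1,1]$ \cite{EKS}. For $f\colon\R\to\R$, set
\[
Y_f=\sum_{\lambda\in\Lambda}f(\lambda),\qquad X_f=Y_f-\E[Y_f\mid\F].
\]
Thus $X_f$ is the error of the best mean-square prediction of $Y_f$ from the complex eigenvalues. We write $Y_I$ and $X_I$ when $f=\one_I$.

\begin{definition}
Suppose that $\E[Z_N\mid\F]=0$, and let $c\ge0$. We say that $Z_N$ \emph{converges conditionally} to the Gaussian $\mathcal N(0,c)$ if $\E[Z_N^2\mid\F]\to c$ in $L^1$, and $\E[g(Z_N)\mid\F]\to\E[g(\mathcal N(0,c))]$ in probability for every bounded continuous $g$.
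\end{definition}

Our first theorem concerns the counting function. All intervals below are deterministic, and $N$ may have either parity.

\begin{theorem}\label{t:count}
Fix $\theta\in(0,1)$.
\begin{enumerate}
\item Let $I_N\subset[-\theta,\theta]$ be intervals with $L_N=\sqrt N\,|I_N|\to\infty$. Then $X_{I_N}/\sqrt{\log L_N}$ converges conditionally to $\mathcal N(0,2/\pi^2)$.
\item Let $I_N=(-\infty,u_N]$ with $|u_N|\le\theta$. Then $X_{I_N}/\sqrt{\log N}$ converges conditionally to $\mathcal N(0,1/(2\pi^2))$.
\item In both cases, $\E[(-1)^{Y_{I_N}}\mid\F]\to0$ in $L^2$. In particular, $\P(\det W_N>0\mid\F)\to1/2$ in probability.
\end{enumerate}
\end{theorem}

The variance $2\pi^{-2}\log L_N$ in part (1) is the Dyson--Mehta number variance of the GOE for an interval holding on the order of $L_N$ eigenvalues \cite{DM,CL}. For Lipschitz test functions no normalization is needed. Define
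\begin{equation}\label{sigma}
\sigma^2(f)=\frac1{2\pi^2}\int_{-1}^1\int_{-1}^1\left(\frac{f(a)-f(b)}{a-b}\right)^2\frac{1-ab}{\sqrt{1-a^2}\sqrt{1-b^2}}\,da\,db.
\end{equation}

\begin{theorem}\label{t:smooth}
For every Lipschitz function $f\colon\R\to\R$, the variable $X_f$ converges conditionally to $\mathcal N(0,\sigma^2(f))$.
\end{theorem}

The quantity \eqref{sigma} is the limiting variance of $\tr f(H)$ for a GOE matrix $H$ with limiting spectrum $[-1,1]$ \cite{Joh}. For example, $f(x)=x$ gives $\var(\tr W_N\mid\F)\to1/2$, while $\var(\tr W_N)=1$. So the complex eigenvalues asymptotically explain half of the variance of the trace.

The predictor $\E[Y_f\mid\F]$ may use every microscopic detail of the complex spectrum. For smooth $f$, these details turn out to be useless.

\begin{corollary}\label{c:linear}
For every $f\in C_c^\infty(\R)$ and $\eps>0$, there is a real-valued $F\in C_c^\infty(\C)$ such that
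\[
\limsup_{N\to\infty}\var\bigg(\E[Y_f\mid\F]+\sum_{\lambda\in\spec(W_N)\setminus\R}F(\lambda)\bigg)\le\eps .
\]
\end{corollary}

\subsection{Background}
Unconditional central limit theorems for the real eigenvalues were proved in \cite{Kop,Sim,FS}, and the counting function of the complex eigenvalues was treated in \cite{GLX}. Two results on the joint behavior of the two species are closest to ours. Byun and Lee \cite{BL} proved, for even $N$, a bivariate central limit theorem for the numbers of real and complex eigenvalues in a centered disc. In the bulk their covariance matrix is nondegenerate, so regressing one count on the other leaves a variance of order $N^{1/2}$. Cipolloni, Erd\H os, and Schr\"oder \cite{CES} showed that smooth linear statistics of the full spectrum have Gaussian fluctuations of order one. This yields the upper bound $\limsup\E[X_f^2]\le\sigma^2(f)$ for smooth $f$, as the proof of Corollary~\ref{c:linear} shows. It gives neither a lower bound nor the conditional law. Questions about what one part of a point process determines about another were studied for the complex Ginibre process by Ghosh and Peres \cite{GP}. We are not aware of an earlier limit theorem for the real eigenvalues given $\F$.

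Given $\F$, the real eigenvalues form a log-gas at $\beta=1$ in a random potential. The central limit theorems for such gases in \cite{Joh,Shc,BLS} require a potential that is regular on the macroscopic scale. Ours has logarithmic singularities at distance of order $N^{-1/2}$ from the real axis, which is also the distance between particles, so those theorems do not apply.

We remove the potential by superimposing two conditionally independent copies of $\Lambda$. Given their union, the division into two copies is a determinantal process that does not involve the potential. Its fluctuations are governed by the function $\xi$ recording the parity of the number of points of the union to the left of a given location. A rough estimate shows that $\xi$ is not locally close to $0$ or $1$, which forces the number variance to diverge. A divergent variance in turn randomizes parities, so $\xi$ averages to $1/2$. This value produces the GOE constants.

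Several of the tools are classical. Superpositions of two $\beta=1$ ensembles were studied in \cite{Gun,FR}, and \eqref{hole} below is the particle--hole identity for discrete orthogonal polynomial ensembles \cite{Bor}. The function $\xi$ is the spectral shift function of a rank-one perturbation, and we use the exponential representation of \cite{AD}. The sum \eqref{V} for a half-line is the one appearing in Anderson's orthogonality catastrophe \cite{And}. Identifying cumulants by comparison with a solvable example follows an idea of Breuer and Duits \cite{BD} for $\beta=2$. The calculation with the sign of the characteristic polynomial in Lemma~\ref{l:two} follows Tribe and Zaboronski \cite{TZ}.

\subsection{Outline}
Section~\ref{s:prelim} introduces the two copies and expresses the number variance as an integral over scales. Section~\ref{s:proof} computes the variances and higher cumulants and deduces the main results. Two lemmas stated in Section~\ref{s:prelim} are proved in Section~\ref{s:technical}.

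\section{Preliminary Results}\label{s:prelim}

We write $\Delta$ for the Vandermonde determinant and $C$ for absolute constants, and we take $N\ge3$. The following density is due to Lehmann and Sommers \cite{LS} and Edelman \cite{Ede}.

\begin{lemma}\label{l:density}
Let $N=k+2l$. On the event that $G_N$ has exactly $k$ real eigenvalues, its real eigenvalues $x_1,\dots,x_k$ and its eigenvalues $z_1,\dots,z_l$ in the upper half-plane, each listed in random order, have density
\[
\frac{2^l}{\mathcal Z_N\,k!\,l!}\,|\Delta(x,z,\bar z)|\prod_{i=1}^ke^{-x_i^2/2}\prod_{j=1}^le^{-\Re(z_j^2)}\erfc(\sqrt2\Im z_j),
\]
where $\mathcal Z_N=2^{N(N+1)/4}\prod_{j=1}^N\Gamma(j/2)$.
\end{lemma}

It follows that, given $\F$, the number $k=|\Lambda|$ is known and $\Lambda$ has density proportional to
\begin{equation}\label{conddensity}
|\Delta(x)|\prod_{i=1}^kw(x_i),\qquad w(x)=e^{-Nx^2/2}\prod_{\lambda\in\spec(W_N)\setminus\R}|x-\lambda|.
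\end{equation}

Let $\rho_N$ be the intensity of the real eigenvalues of $G_N$. The formula in \cite[Corollary 4.3]{EKS} gives
\[
0\le\rho_N(x)-\frac{e^{-x^2}}{\sqrt{2\pi}}\sum_{j=0}^{N-2}\frac{x^{2j}}{j!}\le\frac{|x|^{N-1}e^{-x^2/2}}{2^{N/2}\Gamma(N/2)}.
\]
The right side is half the $\chi_N$ density at $|x|$. Standard bounds for the Poisson and $\chi_N$ distributions therefore show that, for fixed $\theta\in(0,1)$ and $\eps>0$,
\begin{equation}\label{rho}
\rho_N\le C,\qquad\sup_{|x|\le\theta\sqrt N}\Big|\rho_N(x)-\frac1{\sqrt{2\pi}}\Big|\to0,\qquad\int_{|x|>(1+\eps)\sqrt N}\rho_N=O(e^{-c(\eps)N}),
\end{equation}
where $c(\eps)>0$.

We now describe the random division of a finite set. Let
\[
T=\{a_1<b_1<a_2<\dots<a_k<b_k\}\subset\R.
\]
Let $\P_T$ be the law of a random $k$-element subset $S\subset T$ chosen with probability proportional to $|\Delta(S)\Delta(T\setminus S)|$. Set
\[
D_f=\sum_{t\in S}f(t)-\sum_{t\in T\setminus S}f(t),\qquad V_T(f)=\E_T[D_f^2],
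\]
and write $V_T(I)$ when $f=\one_I$. By symmetry, $\E_T[D_f]=0$. Define also
\[
\xi_T=\sum_{i=1}^k\one_{(a_i,b_i)},\qquad m_T(z)=\prod_{i=1}^k\frac{b_i-z}{a_i-z}=\exp\int_\R\frac{\xi_T(t)}{t-z}\,dt.
\]
Since the $a_i$ and $b_j$ interlace, there are $\mu_i,\nu_j>0$ such that
\begin{equation}\label{fractions}
m_T(z)=1+\sum_i\frac{\mu_i}{a_i-z},\qquad-\frac1{m_T(z)}=-1+\sum_j\frac{\nu_j}{b_j-z}.
\end{equation}
Expanding at infinity shows that the measures $\mu_T=\sum_i\mu_i\delta_{a_i}$ and $\nu_T=\sum_j\nu_j\delta_{b_j}$ both have mass $\int\xi_T$. If $T$ is empty, then $m_T=1$ and $\xi_T$, $\mu_T$, $\nu_T$, $D_f$ all vanish.

\begin{lemma}\label{l:split}
Under $\P_T$, the following statements hold.
\begin{enumerate}
\item For every $f$,
\begin{equation}\label{V}
V_T(f)=\iint\left(\frac{f(a)-f(b)}{a-b}\right)^2d\mu_T(a)\,d\nu_T(b).
\end{equation}
\item For every $I\subset\R$, the count $|S\cap I|$ is distributed as a sum of independent Bernoulli variables, and $\big(\E_T[(-1)^{|S\cap I|}]\big)^2\le e^{-V_T(I)}$.
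\item Let $\mathsf B=\operatorname{diag}(b_j)$, let $\gamma$ be the column vector $(\sqrt{\nu_j})_j$, and let $\mathsf A=\mathsf B-\gamma\gamma^{\top}$. Then for $s\in\R$,
\[
\E_T[e^{sD_f}]=e^{-s\tr(f(\mathsf A)+f(\mathsf B))}\det\frac{e^{2sf(\mathsf A)}+e^{2sf(\mathsf B)}}2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf O_{ij}=\sqrt{\mu_i\nu_j}/(b_j-a_i)$. By \eqref{fractions},
\[
\sum_i\frac{\mu_i}{(a_i-b_j)(a_i-b_l)}=
\begin{cases}
\dfrac{m_T(b_j)-m_T(b_l)}{b_j-b_l}=0,&j\ne l,\\[2mm]
m_T'(b_j)=1/\nu_j,&j=l.
\end{cases}
\]
Hence $\mathsf O$ is orthogonal. Let $p_a(t)=\prod_i(t-a_i)$, $p_b(t)=\prod_j(t-b_j)$, and $p=p_ap_b$. Sorting the pairs in $T$ by the number of their members in $S$ gives
\begin{equation}\label{hole}
|\Delta(S)\Delta(T\setminus S)|=|\Delta(T)|\,\Delta(S)^2\prod_{t\in S}\frac1{|p'(t)|}.
\end{equation}
So $\P_T(S)$ is proportional to $\det(\mathsf M_S)^2$, where $\mathsf M_S$ consists of the rows indexed by $S$ in the matrix $\mathsf M=(q_j(t)|p'(t)|^{-1/2})_{t\in T,\,j\le k}$. Here $(q_j)$ is any basis of the polynomials of degree less than $k$.

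Choose $q_j(t)=\sqrt{\nu_j}\,p_b(t)/(t-b_j)$. We have $\mu_i=|p_b(a_i)/p_a'(a_i)|$ and $\nu_j=|p_a(b_j)/p_b'(b_j)|$. Therefore, up to a sign in each row, row $a_i$ of $\mathsf M$ is row $i$ of $\mathsf O$, and row $b_j$ of $\mathsf M$ is row $j$ of the identity. We may discard these signs. Then $\mathsf M^\top\mathsf M=2\,\mathrm{Id}$, so $\P_T(S)=2^{-k}\det(\mathsf M_S)^2$, and $S$ is determinantal with the projection kernel
\[
K=\frac12\mathsf M\mathsf M^\top=\frac12\begin{pmatrix}\mathrm{Id}&\mathsf O\\\mathsf O^\top&\mathrm{Id}\end{pmatrix}.
\]

The variance of $\sum_{t\in S}f(t)$ is thus $\frac12\sum_{t,t'}K(t,t')^2(f(t)-f(t'))^2$, and $V_T(f)$ is four times this. This proves (1). The Bernoulli representation in (2) holds for every determinantal process with a Hermitian kernel on a finite set \cite{HKPV}. If its parameters are $\pi_i$, then
\[
\big(\E_T[(-1)^{|S\cap I|}]\big)^2=\prod_i\big(1-4\pi_i(1-\pi_i)\big)\le e^{-V_T(I)}.
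\]

The Cauchy--Binet formula gives (3) with $\mathsf O^\top\operatorname{diag}(a_i)\mathsf O$ in place of $\mathsf A$. To identify the two matrices, let $\alpha=(\sqrt{\mu_i})_i$. The definition of $\mathsf O$ says that $\mathsf O\mathsf B-\operatorname{diag}(a_i)\mathsf O=\alpha\gamma^\top$, and the equations $m_T(b_j)=0$ say that $\mathsf O^\top\alpha=\gamma$. Multiplying the first identity by $\mathsf O^\top$ finishes the proof.
\end{proof}

Next we decompose $V_T(I)$ into scales. For $u\in\R$ and $\eta>0$, let
\[
v_T(u,\eta)=\frac2{\eta^2}\,(\mu_T\otimes\nu_T)\big\{(a,b):(a-u)(b-u)<0,\ |a-b|<\eta\big\}.
\]

\begin{lemma}\label{l:scales}
Let $u<u'$ be points outside $T$, and set $\ell=u'-u$. Then
\begin{gather}
v_T(u,\eta)\le\min\bigg\{8,\ \frac{32\eta^2}{\dist(u,T)^2},\ \frac2{\eta^2}\Big(\int\xi_T\Big)^2\bigg\},\label{vbound}\\
V_T\big((-\infty,u]\big)=\int_0^\infty v_T(u,\eta)\,\frac{d\eta}\eta,\label{halfline}\\
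0\le V_T\big([u,u']\big)-\int_0^\ell\big(v_T(u,\eta)+v_T(u',\eta)\big)\frac{d\eta}\eta\le12.\label{interval}
\end{gather}
\end{lemma}

\begin{proof}
Put $z=u+\iu\eta$ and $\phi=\arg m_T(z)=\int\eta\,|t-z|^{-2}\xi_T(t)\,dt$. By \eqref{fractions},
\begin{equation}\label{sine}
\iint\frac{\eta^2\,d\mu_T(a)\,d\nu_T(b)}{|a-z|^2|b-z|^2}=\Im m_T(z)\cdot\Im\frac{-1}{m_T(z)}=\sin^2\phi.
\end{equation}
On the set defining $v_T(u,\eta)$ the denominator is at most $4\eta^4$, so $v_T(u,\eta)\le8\sin^2\phi$. The function $\xi_T$ is constant within distance $\dist(u,T)$ of $u$, so $\phi$ lies within $2\eta/\dist(u,T)$ of $0$ or $\pi$. This gives the first two bounds in \eqref{vbound}. The third follows from the total masses of $\mu_T$ and $\nu_T$.

Write $d=|a-b|$. Equation \eqref{halfline} follows from \eqref{V} and $d^{-2}=\int_d^\infty2\eta^{-3}\,d\eta$. For \eqref{interval}, we use
\[
d^{-2}=\int_0^\ell\one_{\{d<\eta\}}\frac{2\,d\eta}{\eta^3}+\max(d,\ell)^{-2}.
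\]
A pair with $d<\ell$ has exactly one member in $[u,u']$ if and only if it is separated by $u$ or by $u'$, and it cannot be separated by both. So the first term produces the integral in \eqref{interval}. For the second term, take $z=u+\iu\ell$. If $a$ or $b$ lies in $[u,u']$, then
\[
|a-z|^2|b-z|^2\le2\ell^2(d+\sqrt2\,\ell)^2\le12\ell^2\max(d,\ell)^2.
\]
By \eqref{sine}, the second term contributes at most $12$.
\end{proof}

Let $\mathcal X$ be the set of measurable functions $\xi\colon\R\to[0,1]$, with the weak-$*$ topology of $L^\infty(\R)$. It is compact and metrizable, and convergence in $\mathcal X$ means convergence of the integrals over all bounded intervals with rational endpoints. We call $\xi$ \emph{$\delta$-mixed} on an interval $J$ if its average over $J$ lies in $[\delta,1-\delta]$. The next lemma is proved in Section~\ref{s:technical}.

\begin{lemma}\label{l:continuity}
There is a function $\mathsf v\colon\mathcal X\to[0,\infty)$ such that $v_T(u,\eta)=\mathsf v\big(\xi_T(u+\eta\,\cdot)\big)$ for all $T$, $u$, and $\eta$. It has the following properties.
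\begin{enumerate}
\item It is continuous at the constant function $1/2$, where its value is $2/\pi^2$.
\item For each $\delta>0$ there is $c(\delta)>0$ such that $\mathsf v(\xi)\ge c(\delta)$ whenever $\xi$ is $\delta$-mixed on each of the four intervals $(j/4,(j+1)/4)$, $-2\le j\le1$.
\end{enumerate}
\end{lemma}

We return to the random matrix. Let $\Lambda'$ be a second sample from \eqref{conddensity}, conditionally independent of $\Lambda$ given $\F$. We construct it as a measurable function of the complex eigenvalues and of a uniform variable $\Upsilon$ independent of $G_N$. From now on, unless stated otherwise,
\[
T=\Lambda\cup\Lambda'.
\]
Almost surely $T$ has $2|\Lambda|$ points and avoids any given point. In the conditional density of $(\Lambda,\Lambda')$, the weight $w$ enters only through $\prod_{t\in T}w(t)$. Hence \emph{the conditional law of $\Lambda$ given $\F$ and $T$ is $\P_T$}. Since $D_f$ is then the difference of two conditionally independent copies of $X_f$, we have
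\begin{equation}\label{transfer}
\E[X_f^2\mid\F]=\tfrac12\E[V_T(f)\mid\F],\qquad\big|\E[e^{\iu sX_f}\mid\F]\big|^2=\E\big[\E_T[e^{\iu sD_f}]\mid\F\big].
\end{equation}
Jensen's inequality and Lemma~\ref{l:split}(2) also give
\begin{equation}\label{parity}
\E\Big[\big(\E[(-1)^{Y_I}\mid\F]\big)^2\Big]\le\E\big[e^{-V_T(I)}\big].
\end{equation}
Finally, $\int\xi_T\le2\max_{t\in T}|t|$, and $\Lambda'$ has the same law as $\Lambda$. Thus
\begin{equation}\label{mass}
\E\Big[\Big(\int\xi_T\Big)^4\Big]\le32\,\E\big[\|W_N\|^4\big]\le C.
\end{equation}

The last preliminary lemma says that the potential does not pin the two copies to each other. Its proof is also in Section~\ref{s:technical}.

\begin{lemma}\label{l:mixed}
For all $\theta\in(0,1)$ and $\eps>0$, there are $\delta,R,N_0>0$ with the following property. If $N\ge N_0$ and $J\subset[-\theta,\theta]$ is an interval with $|J|\ge R/\sqrt N$, then $\xi_T$ is $\delta$-mixed on $J$ with probability at least $1-\eps$.
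\end{lemma}

\section{Proof of Theorems \ref{t:count} and \ref{t:smooth}}\label{s:proof}

\subsection{Variance Calculation}
We first show that the variance diverges, and then use this fact to find its asymptotics.

\begin{lemma}\label{l:diverge}
For $I_N$ as in part (1) or (2) of Theorem~\ref{t:count}, we have $V_T(I_N)\to\infty$ in probability.
\end{lemma}

\begin{proof}
Let $u$ be a finite endpoint of $I_N$, and set $\ell=\min(|I_N|,1-\theta)$. Fix $\eps>0$, and take $\delta$ and $R$ from Lemma~\ref{l:mixed} with $(1+\theta)/2$ in place of $\theta$. For large $N$ and $\eta\in[4R/\sqrt N,\ell]$, that lemma applies to each of the intervals $u+\eta\,(j/4,(j+1)/4)$, $-2\le j\le1$. Lemma~\ref{l:continuity}(2) then gives $\P(v_T(u,\eta)<c(\delta))\le4\eps$.

By Markov's inequality, with probability at least $1-8\eps$ we have $v_T(u,\eta)\ge c(\delta)$ on at least half of $[4R/\sqrt N,\ell]$, measured by $d\eta/\eta$. On this event, \eqref{halfline} or \eqref{interval} yields
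\[
V_T(I_N)\ge\frac{c(\delta)}2\log\frac{\sqrt N\,\ell}{4R}.
\]
The right side tends to infinity, and $\eps$ was arbitrary.
\end{proof}

\begin{lemma}\label{l:half}
The following limits hold in probability in $\mathcal X$.
\begin{enumerate}
\item If $|u_N|\le\theta<1$, $\eta_N\to0$, and $\sqrt N\eta_N\to\infty$, then $\xi_T(u_N+\eta_N\,\cdot)\to1/2$.
\item We have $\xi_T\to\frac12\one_{[-1,1]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=1-2\xi_T$. For $x<y$, almost surely
\[
\zeta(x)\zeta(y)=(-1)^{|\Lambda\cap[x,y]|}(-1)^{|\Lambda'\cap[x,y]|}.
\]
The two factors are conditionally independent and identically distributed given $\F$. So \eqref{parity} implies
\[
0\le\E[\zeta(x)\zeta(y)]\le\E\big[e^{-V_T([x,y])}\big].
\]
Set $\zeta_N=\zeta(u_N+\eta_N\,\cdot)$. Lemma~\ref{l:diverge}, applied with a larger $\theta$, shows that $\E[\zeta_N(x)\zeta_N(y)]\to0$ for fixed $x\ne y$. By dominated convergence, $\E[(\int_J\zeta_N)^2]\to0$ for every bounded interval $J$. This proves (1).

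The same argument without rescaling gives $\int_J\zeta\to0$ in $L^2$ for intervals $J\subset[-1,1]$. By \eqref{rho}, for each $\eps>0$ the set $T$ lies in $[-1-\eps,1+\eps]$ with probability tending to one, and then $\xi_T$ vanishes outside this interval. This proves (2).
\end{proof}

\begin{lemma}\label{l:variance}
In part (1) of Theorem~\ref{t:count}, $V_T(I_N)/\log L_N\to4/\pi^2$ in $L^1$. In part (2), $V_T(I_N)/\log N\to1/\pi^2$ in $L^1$.
\end{lemma}

\begin{proof}
Let $u$ and $\ell$ depend on $N$, with $|u|\le\theta$, $\ell\le2$, and $L=\sqrt N\,\ell\to\infty$. We claim that
\begin{equation}\label{claim}
\E\,\bigg|\int_0^\ell v_T(u,\eta)\frac{d\eta}\eta-\frac2{\pi^2}\log L\bigg|=o(\log L).
\end{equation}
Set $\omega=\log L$. For any choice of $\eta_N\in[\omega/\sqrt N,\ell/\omega]$, Lemmas~\ref{l:half}(1) and~\ref{l:continuity}(1) show that $v_T(u,\eta_N)\to2/\pi^2$ in probability. Since $v_T\le8$ and the choice was arbitrary,
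\[
\sup_{\omega/\sqrt N\le\eta\le\ell/\omega}\E\,\big|v_T(u,\eta)-2/\pi^2\big|\to0.
\]
This range has logarithmic length $\log L-2\log\omega$. The rest of $[1/\sqrt N,\ell]$ contributes at most $16\log\omega$ to the integral. For the smallest scales, \eqref{vbound} gives
\[
\int_0^{1/\sqrt N}v_T(u,\eta)\frac{d\eta}\eta\le C+8\log_+\frac1{\sqrt N\dist(u,T)}.
\]
The right side has bounded expectation, because $\P(\dist(u,T)\le r)\le C\sqrt N\,r$ by \eqref{rho}. This proves \eqref{claim}.

For a bounded interval, apply \eqref{claim} at both endpoints and use \eqref{interval}. For a half-line, apply it with $\ell=1$ and use \eqref{halfline}. The scales $\eta>1$ contribute at most $(\int\xi_T)^2$ by \eqref{vbound}, and this has bounded expectation by \eqref{mass}.
\end{proof}

For Lipschitz test functions the remaining work is deterministic. Call a sequence of finite sets $T_n\subset[-2,2]$ of even cardinality \emph{balanced} if $\xi_{T_n}\to\frac12\one_{[-1,1]}$ in $\mathcal X$.

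\begin{lemma}\label{l:smoothvar}
For every balanced sequence, $\mu_{T_n}$ and $\nu_{T_n}$ converge weakly to the measures on $[-1,1]$ given by
\[
d\mu(a)=\frac1\pi\sqrt{\frac{1-a}{1+a}}\,da,\qquad d\nu(b)=\frac1\pi\sqrt{\frac{1+b}{1-b}}\,db.
\]
Moreover, $V_{T_n}(f)\to2\sigma^2(f)$ for every $f$ that is Lipschitz on $[-2,2]$.
\end{lemma}

\begin{proof}
In the upper half-plane, $m_{T_n}(z)\to((z-1)/(z+1))^{1/2}$. By \eqref{fractions}, the Stieltjes transforms of $\mu_{T_n}$ and $\nu_{T_n}$ converge to those of $\mu$ and $\nu$. The measures have bounded mass and support, so they converge weakly. The integrand in \eqref{V} is bounded, and it is continuous off the diagonal, which is a null set for $\mu\otimes\nu$. We may therefore pass to the limit in \eqref{V}. The density of $\mu\otimes\nu$ is
\[
\frac{1-ab+(b-a)}{\pi^2\sqrt{1-a^2}\sqrt{1-b^2}},
\]
and the term $b-a$ contributes nothing by antisymmetry.
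\end{proof}

\subsection{Higher Cumulants}
We use the following theorem of Diaconis and Shahshahani \cite{DS}. If $U$ is Haar distributed on the compact symplectic group $\mathrm{USp}(2k)$, then as $k\to\infty$ all joint moments of $\tr U,\dots,\tr U^d$ converge to those of independent Gaussian variables with variances $1,\dots,d$.

\begin{lemma}\label{l:cumulants}
Let $(T_n)$ be balanced and let $f$ be Lipschitz on $[-2,2]$. Then the law of $D_f$ under $\P_{T_n}$ converges weakly to $\mathcal N(0,2\sigma^2(f))$.
\end{lemma}

\begin{proof}
Suppose first that $f$ is a polynomial. By Lemma~\ref{l:split}(3), for small $s$,
\[
\log\E_{T_n}[e^{sD_f}]=\tr\bigg(\log\frac{e^{2sf(\mathsf A)}+e^{2sf(\mathsf B)}}2-sf(\mathsf A)-sf(\mathsf B)\bigg).
\]
Expanding in $s$ shows that the $r$-th cumulant of $D_f$ is $\tr Q_r(\mathsf A,\mathsf B)$. Here $Q_r$ is a noncommutative polynomial that depends only on $r$ and $f$, and that vanishes when its two arguments coincide. Substitute $\mathsf A=\mathsf B-\gamma\gamma^\top$. The terms with no factor $\gamma\gamma^\top$ cancel, and the trace of every other monomial is a product of numbers
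\[
\gamma^\top\mathsf B^j\gamma=\int b^j\,d\nu_{T_n}(b).
\]
So the cumulant is a polynomial in finitely many moments of $\nu_{T_n}$, and this polynomial does not depend on $|T_n|$. By Lemma~\ref{l:smoothvar}, \emph{each cumulant has a limit, which is the same for all balanced sequences}.

We evaluate the limits on the sets $T_k^*=\{\cos(j\pi/(2k+1)):1\le j\le2k\}$. They form a balanced sequence, since $\xi_{T_k^*}(\cos\vartheta)$ is a square wave in $\vartheta\in(0,\pi)$ with vanishing period. They are the zeros of the Chebyshev polynomials of the second kind, so the weight $1/|p'(t)|$ in \eqref{hole} is proportional to $1-t^2$. Gauss quadrature states that
\[
\frac\pi{2k+1}\sum_{t\in T_k^*}(1-t^2)q(t)=\int_{-1}^1q(x)\sqrt{1-x^2}\,dx\qquad\text{if }\deg q\le4k-1.
\]
Apply this in each of $k$ variables. If $2k-2+r\deg f\le4k-1$, we find that the first $r$ moments of $\sum_{t\in S}f(t)$ equal those of $\sum_if(x_i)$ under the density proportional to $\Delta(x)^2\prod_i\sqrt{1-x_i^2}$ on $[-1,1]^k$.

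By Weyl's integration formula, this is the density of the real parts of the $k$ conjugate pairs of eigenvalues of $U$. Writing $f(\cos\vartheta)=\sum_{j\ge0}c_j\cos j\vartheta$, we have $2\sum_if(x_i)=\sum_jc_j\tr U^j$. Hence the cumulants of $D_f$ of order at least three tend to zero, and the second tends to $\sum_jjc_j^2$. Comparison with Lemma~\ref{l:smoothvar} recovers the known identity
\begin{equation}\label{cheb}
2\sigma^2(f)=\sum_{j\ge1}jc_j^2.
\end{equation}
The method of moments now proves the lemma for polynomials.

For Lipschitz $f$, there are polynomials $q$ for which $\sigma(f-q)$ is arbitrarily small. Indeed, mollifications of $f$ converge to $f$ in the seminorm $\sigma$ by dominated convergence, and smooth functions are $C^1$ limits of polynomials on $[-1,1]$. By Lemma~\ref{l:smoothvar},
\[
\big|\E_{T_n}[e^{\iu sD_f}]-\E_{T_n}[e^{\iu sD_q}]\big|\le|s|\,V_{T_n}(f-q)^{1/2}\to\sqrt2\,|s|\,\sigma(f-q).
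\]
The general case follows.
\end{proof}

\subsection{Conclusion}
It remains to pass from the difference of two copies to a single copy. We place the variables for all $N$ on one probability space.

\begin{lemma}\label{l:cramer}
Suppose that $\E[Z_N\mid\F]=0$, that $\E[Z_N^2\mid\F]\to c$ in $L^1$, and that $|\E[e^{\iu sZ_N}\mid\F]|^2\to e^{-cs^2}$ in probability for each $s\in\R$. Then $Z_N$ converges conditionally to $\mathcal N(0,c)$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence along which the assumed limits hold almost surely, simultaneously for all rational $s$. Fix an outcome where they hold. The conditional laws of $Z_N$ have bounded second moments, so they are tight and each weak limit is centered. If $Z$ and $Z'$ are independent samples from such a limit, then $Z-Z'$ has law $\mathcal N(0,2c)$. Cram\'er's theorem \cite[Section XV.8]{Fel} says that independent summands of a Gaussian variable are Gaussian. So $Z$ has law $\mathcal N(0,c)$, which proves the lemma.
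\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:count}]
Set $(\tau_N,c)=(\log L_N,2/\pi^2)$ in part (1), and $(\tau_N,c)=(\log N,1/(2\pi^2))$ in part (2). Lemma~\ref{l:variance} says that $V_T(I_N)/\tau_N\to2c$ in $L^1$. Under $\P_T$, the variable $D_{\one_{I_N}}$ is twice a centered sum of independent Bernoulli variables, and its variance is $V_T(I_N)$. Since $\tau_N\to\infty$, the Berry--Esseen theorem gives
\[
\E_T\big[\exp\big(\iu sD_{\one_{I_N}}/\sqrt{\tau_N}\big)\big]\to e^{-cs^2}
\]
in probability, and hence in $L^1$. By \eqref{transfer}, Lemma~\ref{l:cramer} applies to $X_{I_N}/\sqrt{\tau_N}$. This proves (1) and (2). Part (3) follows from \eqref{parity}, Lemma~\ref{l:diverge}, and the almost sure identity $\sgn\det W_N=(-1)^{Y_{(-\infty,0]}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
By Lemma~\ref{l:half}(2) and \eqref{rho}, every subsequence has a further subsequence along which, almost surely, the sets $T$ form a balanced sequence after finitely many terms are dropped. Lemmas~\ref{l:smoothvar} and~\ref{l:cumulants} then show that
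\[
V_T(f)\to2\sigma^2(f),\qquad\E_T[e^{\iu sD_f}]\to e^{-\sigma^2(f)s^2}
\]
in probability. By \eqref{V}, $V_T(f)\le\operatorname{Lip}(f)^2(\int\xi_T)^2$, which is uniformly integrable by \eqref{mass}. So both limits hold in $L^1$, and we conclude using \eqref{transfer} and Lemma~\ref{l:cramer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:linear}]
For real-valued $F\in C_c^\infty(\C)$, let $\tilde F(z)=(F(z)+F(\bar z))/2$, and let $\tilde F_j$ be the Fourier coefficients of $\tilde F$ on the unit circle. By \cite[Theorem 2.2]{CES},
\begin{equation}\label{ces}
\lim_{N\to\infty}\var\Big(\sum_{\lambda\in\spec(W_N)}F(\lambda)\Big)=\frac1{2\pi}\int_{|z|<1}|\nabla\tilde F|^2+\sum_{j\in\mathbb Z}|j|\,|\tilde F_j|^2\le\frac1{2\pi}\int_\C|\nabla F|^2.
\end{equation}
The inequality follows from the Dirichlet principle outside the disc and from convexity.

Write $f(\cos\vartheta)=\sum_jc_j\cos j\vartheta$. The coefficients decay rapidly, so \eqref{cheb} holds for $f$. Define
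\[
\Psi\Big(\frac{z+z^{-1}}2\Big)=\sum_{j\ge0}c_j\Re(z^{-j}),\qquad|z|\ge1.
\]
Then $\Psi$ is bounded and continuous on $\C$ and equals $f$ on $[-1,1]$. By conformal invariance, its Dirichlet integral over $\Omega=\C\setminus[-1,1]$ is $\pi\sum_jjc_j^2=2\pi\sigma^2(f)$. A logarithmic cutoff near infinity gives a compactly supported $\Psi_1$, equal to $\Psi$ near $[-1,1]$, with Dirichlet integral at most $2\pi\sigma^2(f)+\eps$.

Let $F_0\in C_c^\infty(\C)$ extend $f$. The function $\Psi_1-F_0\in H^1(\Omega)$ is continuous on $\C$ and vanishes on $[-1,1]$, so it is an $H^1$ limit of functions in $C_c^\infty(\Omega)$. We obtain $F\in C_c^\infty(\C)$ with $F=F_0$ near $[-1,1]$ and $\int|\nabla F|^2\le2\pi(\sigma^2(f)+\eps)$. Let $g=F|_\R$. The law of total variance gives
\[
\var\Big(\sum_{\lambda\in\spec(W_N)}F(\lambda)\Big)=\E[X_g^2]+\var\Big(\E[Y_g\mid\F]+\sum_{\lambda\in\spec(W_N)\setminus\R}F(\lambda)\Big).
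\]
By Theorem~\ref{t:smooth}, $\E[X_g^2]\to\sigma^2(g)=\sigma^2(f)$. By \eqref{ces}, the last variance is thus at most $\eps+o(1)$. Finally, $f=g$ near $[-1,1]$, so the exponential bound in \eqref{rho} shows that $Y_g-Y_f\to0$ in $L^2$.
\end{proof}

\section{Technical Estimates}\label{s:technical}

We recall some facts about analytic functions $H$ on the upper half-plane with $\Im H\ge0$; see \cite[Chapter II]{Don}. The representing measure of $H$ is the vague limit of $\pi^{-1}\Im H(x+\iu y)\,dx$ as $y\downarrow0$. Pointwise convergence of such functions implies vague convergence of their measures. If the measure vanishes on an open interval, then $H$ continues analytically across that interval, and is real and nondecreasing on it.

\begin{proof}[Proof of Lemma~\ref{l:continuity}]
For $\xi\in\mathcal X$ and $\Im z>0$, set
\[
H_\xi(z)=\exp\int_\R\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\xi(t)\,dt.
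\]
The argument of $H_\xi$ is $\pi$ times the Poisson integral of $\xi$, so $\Im H_\xi\ge0$. Also $H_{1-\xi}=-1/H_\xi$. Let $\kappa_\xi$ be the representing measure of $H_\xi$, and define
\[
\mathsf v(\xi)=2(\kappa_\xi\otimes\kappa_{1-\xi})(\mathcal O),\qquad\mathcal O=\{(a,b):ab<0,\ |a-b|<1\}.
\]
If $\xi=\xi_T(u+\eta\,\cdot)$, then $H_\xi(z)$ and $m_T(u+\eta z)$ have the same argument, so their ratio is a constant $c>0$. Thus $\kappa_\xi$ and $\kappa_{1-\xi}$ are the images of $c\eta^{-1}\mu_T$ and $c^{-1}\eta^{-1}\nu_T$ under $t\mapsto(t-u)/\eta$. Hence $\mathsf v(\xi)=v_T(u,\eta)$.

The kernel defining $H_\xi(z)$ is integrable, so $\xi\mapsto\kappa_\xi\otimes\kappa_{1-\xi}$ is vaguely continuous. We have $H_{1/2}=\iu$, so $\kappa_{1/2}$ is $\pi^{-1}$ times Lebesgue measure. The bounded set $\mathcal O$ has area one, and its boundary has area zero. This proves (1).

Since $\mathcal O$ is open, $\mathsf v$ is lower semicontinuous. The functions $\xi$ in (2) form a compact set, so it suffices to show that $\mathsf v(\xi)>0$ for each of them. Suppose that $\kappa_\xi$ vanishes on $J=(-1/2,0)$. Then $H_\xi$ is real, analytic, and nondecreasing on $J$, and it is not identically zero. Taking boundary values of its argument shows that $\xi=\one_{\{H_\xi<0\}}$ almost everywhere on $J$. So $\xi$ has average $0$ or $1$ on one of the two halves of $J$, which is a contradiction. The same reasoning gives $\kappa_{1-\xi}((0,1/2))>0$. Since $(-1/2,0)\times(0,1/2)\subset\mathcal O$, we conclude that $\mathsf v(\xi)>0$.
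\end{proof}

For the rest of this section we work with $G_N$, so that $\Lambda$, $\Lambda'$, and $T$ are dilated by $\sqrt N$. Let
\[
h(x)=\frac{e^{-x^2/2}\det(x-G_{N-2})}{\sqrt{(N-2)!}}.
\]

\begin{lemma}\label{l:palm}
For every bounded measurable $\Phi$,
\begin{multline}\label{palm}
\E\sum_{\substack{x,y\in\Lambda\\x\ne y}}\Phi\big(x,y,\spec(G_N)\setminus\{x,y\}\big)\\
=\frac1{2\sqrt{2\pi}}\iint|x-y|\,\E\Big[|h(x)h(y)|\,\Phi\big(x,y,\spec(G_{N-2})\big)\Big]\,dx\,dy.
\end{multline}
Moreover, $\E[h(x)^2]\le1$, and $\E[\sup_Jh^2]\le1+2|J|$ for every interval $J$. For fixed $\theta<1$, we have $\E[h(x)h(y)]=e^{-(x-y)^2/2}+o(1)$ uniformly in $|x|,|y|\le\theta\sqrt N$.
\end{lemma}

\begin{proof}
In Lemma~\ref{l:density}, separate the factors that involve two of the real eigenvalues. The remaining factors form the density for $G_{N-2}$, up to normalization. The duplication formula for the gamma function gives $\mathcal Z_{N-2}/\mathcal Z_N=(2\sqrt{2\pi}\,(N-2)!)^{-1}$, and \eqref{palm} follows.

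Distinct principal minors of $G_{N-2}$ are orthogonal in $L^2$, and a minor of size $j$ has second moment $j!$. Expanding the characteristic polynomial therefore yields
\[
\E[h(x)h(y)]=\sum_{j=0}^{N-2}\varphi_j(x)\varphi_j(y),\qquad\varphi_j(x)=\frac{x^je^{-x^2/2}}{\sqrt{j!}}.
\]
The sum over all $j\ge0$ is $e^{-(x-y)^2/2}$. The tail $\sum_{j>N-2}\varphi_j(x)^2$ is a Poisson tail probability, which tends to zero uniformly for $|x|\le\theta\sqrt N$. The Cauchy--Schwarz inequality gives the stated asymptotic. Since $\sum_j\varphi_j^2=\sum_j(\varphi_j')^2=1$, both $\E[h^2]$ and $\E[(h')^2]$ are at most one. The remaining claim follows from $\sup_Jh^2\le|J|^{-1}\int_Jh^2+2\int_J|hh'|$.
\end{proof}

Fix $\theta\in(0,1)$ and $R\ge2$. By a \emph{window} we mean an open interval of length $R$ contained in $[-\theta\sqrt N,\theta\sqrt N]$. Below, $o(1)$ refers to the limit $N\to\infty$ with $\theta$ and $R$ fixed, and is uniform over windows.

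\begin{lemma}\label{l:two}
For every window $J$, we have $\P(|\Lambda\cap J|\le1)\le C/R+o(1)$.
\end{lemma}

\begin{proof}
Let $\chi(x)=\det(x-G_N)$ and $\varsigma=\sgn\chi$. For $x<y$ in $J$, almost surely
\[
\varsigma(y)-\varsigma(x)=2\sum_{\lambda\in\Lambda\cap(x,y)}\sgn\chi'(\lambda).
\]
For distinct $\lambda,\lambda'\in\Lambda$ we have $\chi'(\lambda)\chi'(\lambda')=-(\lambda-\lambda')^2q(\lambda)q(\lambda')$, where $q$ is the monic polynomial whose roots are the other $N-2$ eigenvalues. Squaring the previous display and applying \eqref{palm} gives
\[
2-2\E[\varsigma(x)\varsigma(y)]=4\int_x^y\rho_N(t)\,dt-\frac2{\sqrt{2\pi}}\int_x^y\!\!\int_x^y|t-t'|\,\E[h(t)h(t')]\,dt\,dt'.
\]
Put $r=y-x$. By \eqref{rho} and Lemma~\ref{l:palm}, the right side equals
\[
\frac4{\sqrt{2\pi}}\Big(r-\int_0^r(r-t)\,t\,e^{-t^2/2}\,dt\Big)+o(1)=\frac4{\sqrt{2\pi}}\int_0^re^{-t^2/2}\,dt+o(1).
\]
Hence $\E[\varsigma(x)\varsigma(y)]=\erfc(r/\sqrt2)+o(1)$. If $|\Lambda\cap J|\le1$, then $\varsigma$ is constant on one of the two open halves $J'$ of $J$. For each half, this has probability at most
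\[
\E\bigg[\Big(\frac1{|J'|}\int_{J'}\varsigma\Big)^2\bigg]\le\frac CR+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mixed}]
Set $\delta_0=R^{-6}$. Call a window $J$ \emph{good} if there is $x\in\Lambda$ such that $(x-\delta_0,x+\delta_0)$ lies in $J$ and contains no other point of $T$. The function $\xi_T$ changes value at such a point, so a good window satisfies
\begin{equation}\label{good}
\int_J\xi_T\ge\delta_0,\qquad\int_J(1-\xi_T)\ge\delta_0.
\end{equation}

Fix a window $J$. If $|\Lambda'\cap J|\le R^2$, let $B$ be the set of points of $J$ within distance $\delta_0$ of $\partial J\cup(\Lambda'\cap J)$. Otherwise let $B$ be empty. In both cases $B$ has Lebesgue measure at most $4\delta_0R^2$. If $J$ is not good, then one of the following events occurs:
\begin{enumerate}
\item[(a)] $|\Lambda\cap J|\le1$;
\item[(b)] $|\Lambda'\cap J|>R^2$;
\item[(c)] there are distinct $x,y\in\Lambda\cap J$ with $|x-y|<\delta_0$;
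\item[(d)] there are distinct $x,y\in\Lambda\cap J$ with $x\in B$.
\end{enumerate}
Event (a) has probability at most $C/R+o(1)$ by Lemma~\ref{l:two}. Event (b) has probability at most $C/R$ by \eqref{rho} and Markov's inequality. Event (c) has probability at most $CR\delta_0^2$ by \eqref{palm} and the bound $\E|h(x)h(y)|\le1$.

For (d), condition on $\Upsilon$. Then $B$ is a fixed measurable function of the complex eigenvalues, and its measure is at most $4\delta_0R^2$ for every value of them. In particular, $\one_{\{x\in B,\,y\in J\}}$ is a function of $x$, $y$, and $\spec(G_N)\setminus\{x,y\}$, so we may insert it in \eqref{palm}. Bounding $|x-y|$ by $R$ and $|h(x)h(y)|$ by $\sup_Jh^2$, we see that (d) has probability at most
\[
R\cdot R\cdot4\delta_0R^2\cdot\E\Big[\sup_Jh^2\Big]\le CR^5\delta_0=C/R.
\]

We can therefore choose $R$, and then $N_0$, so that for $N\ge N_0$ each window is good with probability at least $1-\eps/2$. An interval in $[-\theta\sqrt N,\theta\sqrt N]$ of length $L\ge R$ contains $\lfloor L/R\rfloor\ge L/(2R)$ disjoint windows. By Markov's inequality, with probability at least $1-\eps$ at least half of them are good. By \eqref{good}, $\xi_T$ is then $\delta$-mixed on the interval with $\delta=\delta_0/(4R)$. Undoing the dilation completes the proof.
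\end{proof}

\end{document}
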